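\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\nc}{\operatorname{nc}}
\newcommand{\clean}{\operatorname{clean}}

\begin{document}
\title{Universal Motif Clustering: One Partition for All Relevance Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed motif correlation clustering charges a partition of a network for its errors on edges, triangles and larger motifs, and combines the charges through relevance factors that the user has to tune. We ask whether one partition can be nearly optimal for every choice of these factors, and we answer the question for clique motifs. If $S$ is the set of motif sizes and $k=\max S$, the best ratio that a single partition can guarantee is
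\[
\Theta\Big(\max_{r\in S}\Big[\frac kr+\frac{r(k-r)}{k-1}\Big]\Big),
\]
with absolute implied constants. In particular, the price of serving cliques of sizes $r$ and $k$ together is not monotone in $r$. It has order $k$ for $r=2$, order $\sqrt k$ for $r=\sqrt k$, order $k$ again for $r=k/2$, and it is constant for $r=k-1$. The upper bound is attained by a deterministic combinatorial algorithm that uses $O(n^{k+1})$ operations and reads only the graph and $k$. The lower bound follows from two small networks.
\end{abstract}

\section{Introduction}

In correlation clustering~\cite{BBC}, one partitions a graph so that few edges run between clusters and few nonedges lie inside them. Li, Dau, Puleo and Milenkovic~\cite{LDPM} extended this model to higher order structures. Their \emph{mixed motif correlation clustering} (MMCC) problem also charges for misplaced triangles and larger motifs, and it weighs the motifs of each size by a \emph{relevance factor}. The model does not prescribe these factors, and the choice affects the output. On one network in~\cite{LDPM}, raising the relevance of triangles turns four communities into three, and then into one.

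The different terms of the objective are not independent, since edges, triangles and larger cliques are all read from the same graph. This raises a question that does not appear to have been studied: \emph{how strongly can the motifs of one graph disagree about the way it should be clustered?} Equivalently, how much is lost by committing to a partition before the relevance factors are known? Even the finiteness of this loss is not evident, because a partition that is optimal for one motif size can have an infinite approximation ratio for another.

We determine the loss up to an absolute constant for every set of clique sizes. Given a graph and an integer $k$, we compute one partition that is within a factor
\[
O\Big(\frac kr+\frac{r(k-r)}{k-1}\Big)
\]
of the optimum for $r$-cliques, simultaneously for all $2\le r\le k$. Both terms are necessary. The first reflects a disagreement about how dense a cluster must be. The second reflects a disagreement about which of two overlapping cliques should keep a shared vertex.

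Section~\ref{sec:background} recalls the model and earlier results. Section~\ref{sec:universal} formulates the question and presents the answer and the algorithm. Section~\ref{sec:lower} proves the lower bounds. The analysis of the algorithm is given in full in the Appendix.

\section{Motif Correlation Clustering and Relevance Factors}\label{sec:background}

Let $G=(V,E)$ be a graph on $n$ vertices. A partition $\C$ of $V$ \emph{keeps} a set $K\subseteq V$ if $K$ lies in one cluster, and \emph{breaks} it otherwise. An MMCC instance consists of a finite set $S$ of motif sizes, all at least two, factors $\lambda_r\ge0$ for $r\in S$, and probability weights $w_K\in[0,1]$. The objective to be minimized is
\begin{equation}\label{eq:mmcc}
\sum_{r\in S}\lambda_r\Bigg(\sum_{|K|=r,\ K\text{ broken}}w_K+\sum_{|K|=r,\ K\text{ kept}}(1-w_K)\Bigg).
\end{equation}
We call the weights \emph{consistent with $G$} if $w_K\ge1/2$ when $K$ is a clique and $w_K\le1/2$ otherwise. In the basic case the weights are $1$ and $0$. The bracket in~\eqref{eq:mmcc} is then
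\[
\cost_r(\C)=\#\{\text{broken $r$-cliques}\}+\#\{\text{kept $r$-sets that are not cliques}\},
\]
and we write $\OPT_r$ for its minimum over all partitions.

For edges alone, approximation ratios below $1.39$ are known~\cite{GS}. For $S=\{2,3\}$, a $9$-approximation was given in~\cite{LDPM}. Gleich, Veldt and Wirth~\cite{GVW} obtained the ratio $4(k-1)$ for motifs of size up to $k$. Li, Puleo and Milenkovic~\cite{LPM} obtained $2k$ for a single size $k$. They also showed that pivoting on a vertex or an edge fails, even when the motifs are the triangles of a graph. For unrestricted weights, Fukunaga~\cite{Fuk} gave an $O(k\log n)$-approximation. These motif algorithms do not require consistent weights. Each of them rounds a linear program written for one objective, and its guarantee concerns that objective.

The closest simultaneous guarantees are those of Davies, Moseley and Newman~\cite{DMN} and of Cao, Li and Ye~\cite{CLY}. They find one partition that approximates many norms of the vector of edge errors at the vertices. In that setting all objectives aggregate the same errors, whereas here the notion of an error changes with $r$.

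\section{Universal Motif Clustering}\label{sec:universal}

\subsection{Problem Formulation}

Call a partition $\C$ \emph{$\rho$-universal for $S$} if
\[
\cost_r(\C)\le\rho\,\OPT_r\qquad\text{for all }r\in S.
\]
For the basic weights, this holds if and only if $\C$ is a $\rho$-approximate minimizer of~\eqref{eq:mmcc} for every choice of relevance factors. One direction follows because the minimum of~\eqref{eq:mmcc} is at least $\sum_r\lambda_r\OPT_r$. The other follows by taking a single nonzero factor.

Let $\rho(S)$ be the infimum of all $\rho\geq1$ such that every graph has a $\rho$-universal partition for $S$. For $2\le r\le k$, put
\[
\psi_k(r)=\frac kr+\frac{r(k-r)}{k-1}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that every finite nonempty set $S$ of motif sizes, with $k=\max S$, satisfies
\[
\frac13\max_{r\in S}\psi_k(r)\ \le\ \rho(S)\ \le\ c\,\max_{r\in S}\psi_k(r).
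\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:alg}. The lower bound follows from Theorem~\ref{thm:lower} and $\psi_k(k)=1$.
\end{proof}

Some special cases are listed below.
\begin{center}
\begin{tabular}{c|cccccc}
$S$&$\{2,3\}$&$\{2,k\}$&$\{\lceil\sqrt k\rceil,k\}$&$\{\lceil k/2\rceil,k\}$&$\{k-1,k\}$&$\{j,j+1,\dots,k\}$\\\hline
$\rho(S)$&$\Theta(1)$&$\Theta(k)$&$\Theta(\sqrt k)$&$\Theta(k)$&$\Theta(1)$&$\Theta(k-j+1)$
\end{tabular}
\end{center}
It is essential that the motifs come from one graph. If all pairs have weight $1$, all triples have weight $0$, and $n\ge3$, then both optima are zero and no partition attains both.

\subsection{A Combinatorial Algorithm}

The algorithm has three phases. The first builds \emph{candidate} clusters. Write $m(Q)$ for the number of nonadjacent pairs in $Q$. For a nonempty set $U$, we obtain $\clean(U)$ in two steps.
\begin{enumerate}
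\item \emph{Peel.} Start from $Q=U$. As long as some vertex of $Q$ is nonadjacent to more than $|Q|/(32k)$ other vertices of $Q$, delete one such vertex.
\item \emph{Trim.} From the resulting set $Q$, delete any $\lfloor4k\,m(Q)/|Q|\rfloor$ vertices.
\end{enumerate}
Trimming may discard vertices that fit the cluster perfectly. Its purpose is to control the number of kept $k$-sets, since only an exponentially small fraction of the $k$-subsets of $Q$ may be cliques. The candidates are the sets $\clean(N[Y])$, where $Y$ is a clique with $1\le|Y|\le k-1$ and $N[Y]$ consists of $Y$ and its common neighbors.

The second phase retains a family of candidates with limited overlap. In the third phase, the retained sets compete for shared vertices by giving up fractional claims. When sets of current sizes $a\le b$ compete, the larger gives up $\pi(a,b)$ times as much as the smaller, where
\[
\pi(a,b)=\begin{cases}
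1,&a=b,\\
0,&a<b\text{ and }a<k,\\
\binom{a-1}{k-1}\big/\binom{b-1}{k-1},&k\le a<b.
\end{cases}
\]
At this rate the two sets lose $k$-subsets equally fast.

Cleaning a neighborhood is an idea of Bansal, Blum and Chawla~\cite{BBC}, and taking the largest cliques first was analyzed for edge errors by Dessmark et al.~\cite{DJLLP}. The third phase adapts the local ratio method of Bar-Yehuda and Even~\cite{BE} to weights that fall as the sets shrink.

\begin{center}
\begin{tabular}{rp{0.86\textwidth}}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 1\quad Universal Motif Clustering}}\\
\multicolumn{2}{l}{\textbf{Input:} a graph $G$ and an integer $k\ge2$.}\\
1:&Compute all candidates and order them by nonincreasing size.\\
2:&Scan the candidates. For a candidate $B$, let $B^*$ be the set of its vertices that lie in no previously retained set. Retain $B$ if $|B^*|\ge|B|/2$.\\
3:&Give each retained set $B$ a \emph{claim} $x_{B,v}=1$ on every $v\in B$. At any time, the \emph{mass} of $B$ is $\sum_vx_{B,v}$, and its \emph{level} is the ceiling of its mass.\\
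4:&\textbf{while} two retained sets $A,B$, of levels $a\le b$, have positive claims on a vertex $v$:\\
5:&\quad Hold a \emph{contest} at $v$: lower $x_{A,v}$ by $\delta$ and $x_{B,v}$ by $\pi(a,b)\delta$. Here $\delta$ is as large as possible subject to both claims staying nonnegative and the two masses staying at least $a-1$ and $b-1$, respectively.\\
6:&\textbf{Output} the nonempty sets $\{v:x_{B,v}>0\}$, and all other vertices as singletons.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:alg}
Algorithm 1 uses $O(n^{k+1})$ arithmetic operations on numbers of polynomial length. Its output $\C$ satisfies
\[
\cost_r(\C)\le c\,\psi_k(r)\OPT_r\qquad\text{for all }2\le r\le k,
\]
where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
There are at most $n^{k-1}$ candidates, and each takes $O(n^2)$ operations. The sets $B^*$ of the retained candidates are disjoint, so the retained sets have total size at most $2n$. Every contest brings a claim to zero or lowers a level, so there are at most $4n$ contests. Each multiplies a common denominator of the claims by at most $n^{2k}$. At the end no vertex carries two positive claims, and the output is a partition. The approximation guarantee is proved in the Appendix.
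\end{proof}

The same partition also serves all consistent weights. The argument is the one used for weighted edges in~\cite{BBC}.

\begin{corollary}\label{cor:weights}
The output of Algorithm 1 approximates~\eqref{eq:mmcc} within $1+2c\max_{r\in S}\psi_k(r)$, simultaneously for all $S\subseteq\{2,\dots,k\}$, all relevance factors, and all weights consistent with $G$.
\end{corollary}
\begin{proof}
Fix $r$. Let $W(\cdot)$ denote the bracket in~\eqref{eq:mmcc}, and let $W_0=\sum_{|K|=r}\min\{w_K,1-w_K\}$. Every partition $\R$ has $W(\R)\ge W_0$ and $W(\R)\ge\cost_r(\R)/2$. Hence
\[
W(\C)\le W_0+\cost_r(\C)\le(1+2c\,\psi_k(r))\,W(\R).
\]
Multiply by $\lambda_r$ and sum over $r$.
\end{proof}

For consistent weights, this improves the order of the ratios in~\cite{GVW,LPM} for many sets $S$, even when the factors are known. The ratio is always $O(k)$, it is $O(\sqrt k)$ for $S=\{\lceil\sqrt k\rceil,k\}$, and it is $O(1)$ when the sizes lie in an interval of bounded length. Our proof gives $c=24000$, which we have not optimized. For one objective and small $k$, the earlier bounds are therefore numerically better.

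\section{Lower Bounds from Two Small Networks}\label{sec:lower}

Let $k\ge3$. The network $G_1$ is the complete graph on $k$ vertices with one edge removed. The network $G_2$ consists of a $k$-clique $K$ and pairwise disjoint $(k-1)$-cliques $A_v$, $v\in K$, with $A_v\cap K=\{v\}$. It has no other edges.

\begin{theorem}\label{thm:lower}
Both networks have $\OPT_k=0$. If $\cost_k(\C)=0$ and $2\le r<k$, then
\[
\cost_r(\C)\ge\frac{k-r}{r-1}\OPT_r>0\ \text{ in }G_1,\qquad
\cost_r(\C)\ge\frac{r(k-r)}{k-1}\OPT_r>0\ \text{ in }G_2.
\]
The larger of the two ratios is at least $\psi_k(r)/3$.
\end{theorem}
\begin{proof}
Each network contains two intersecting $r$-cliques whose union is not a clique, so $\OPT_r>0$.

The network $G_1$ has no $k$-clique. Thus $\cost_k(\C)=0$ exactly when $\C\ne\{V\}$. Since $V$ is the union of two intersecting $(k-1)$-cliques, such a partition breaks one of them. By convexity it keeps at most $\binom{k-2}r$ of the $r$-subsets of that clique, so $\cost_r(\C)\ge\binom{k-2}{r-1}$. On the other hand, $\OPT_r\le\cost_r(\{V\})=\binom{k-2}{r-2}$.

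The only $k$-clique of $G_2$ is $K$. Taking $K$ and singletons gives $\cost_k=0$, and every partition with $\cost_k=0$ has $K$ as a cluster. Such a partition separates each $v\in K$ from the rest of $A_v$, so $\cost_r(\C)\ge k\binom{k-2}{r-1}$. The partition into the sets $A_v$ shows that $\OPT_r\le\binom kr$.

The second ratio is at least $1$. Hence each term of $\psi_k(r)=1+\frac{k-r}r+\frac{r(k-r)}{k-1}$ is at most the larger ratio.
\end{proof}

These bounds tolerate additive errors. On $N$ disjoint copies of either network, a partition with $\cost_k=o(N)$ makes no error on the $k$-sets within all but $o(N)$ copies. The same ratios therefore hold up to a factor $1-o(1)$.

\section{Appendix}

Fix $r$ with $2\le r\le k$ and an arbitrary partition $\R$, whose members we call \emph{parts}. We compare the output $\C$ with $\R$. Put
\[
\sigma=\frac{k-r}{k-1},\qquad\Lambda=1+\sigma r,\qquad g(z)=\binom{z-1}{r-1}\quad(z=1,2,\dots).
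\]
The function $g$ is nondecreasing, and we repeatedly use
\[
\binom zr=\sum_{y=1}^zg(y)=\frac{z\,g(z)}r .
\]
Let $\nc(U)$ be the number of $r$-subsets of $U$ that are not cliques. Let $p(v)$ be the number of $r$-cliques that contain $v$ and are broken by $\R$, so that $\sum_vp(v)\le r\cost_r(\R)$. For a nonempty set $B$, define
\[
\beta(B)=\min_{R\in\R}|B\setminus R|,\qquad
u(B)=\min\Big\{\binom{|B|}r,\ \beta(B)\,g(|B|)\Big\}.
\]
Then $\R$ breaks at most $u(B)$ of the $r$-subsets of $B$. Since $\beta(B)\le|B|$, we also have
\begin{equation}\label{eq:beta}
\beta(B)\,g(|B|)\le r\,u(B).
\end{equation}

\subsection{Proof of the Properties of Candidates}

The first two lemmas show that a part with few errors is close to a candidate. The third shows that a partition that splits a candidate must break many cliques.

\begin{lemma}\label{lem:clean}
Every nonempty set $U$ satisfies $\displaystyle\binom{|U|}r-\binom{|\clean(U)|}r\le\frac{66k}r\nc(U)$.
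\end{lemma}
\begin{proof}
Suppose that $v$ is peeled from a set with at least $r$ vertices. A random $r$-subset of this set that contains $v$ also contains a non-neighbor of $v$ with probability at least
\[
1-\Big(1-\frac1{32k}\Big)^{r-1}\ge\frac{r-1}{32k+r-1}\ge\frac r{66k}.
\]
Thus, if peeling ends with $Q$, it destroys at most $\frac{66k}r(\nc(U)-\nc(Q))$ subsets of size $r$.

If $Q$ is a clique, nothing is trimmed. Otherwise $q=|Q|\ge32k$. Let $Z$ count the nonedges in a random $r$-subset of $Q$, and let $\mu=\mathbb EZ=m(Q)\frac{r(r-1)}{q(q-1)}$. Condition on one nonedge being present. The expected number of other nonedges present is then at most $2\cdot\frac q{32k}\cdot\frac rq\le1$ for those that meet it, and at most $\mu$ for those that do not. Hence $\mathbb EZ^2\le\mu(2+\mu)$, and
\[
\nc(Q)\Big/\binom qr=\Pr(Z>0)\ge\frac{\mu}{2+\mu}\ge\frac{\min\{1,\mu\}}3.
\]
The fraction of the $r$-subsets of $Q$ destroyed by trimming is at most
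\[
\min\Big\{1,\frac{4k\,m(Q)}q\cdot\frac rq\Big\}\le\frac{8k}r\min\{1,\mu\}.
\]
So trimming destroys at most $\frac{24k}r\nc(Q)$ of them.
\end{proof}

For a part $R$, let $e(R)$ be $\nc(R)$ plus the number of $r$-cliques with exactly $r-1$ vertices in $R$. Such a clique is broken and is counted for at most two parts, so
\begin{equation}\label{eq:e}
\sum_{R}e(R)\le2\cost_r(\R).
\end{equation}

\begin{lemma}\label{lem:near}
Let $R$ be a part of size $s\ge r$ with $e(R)=\varepsilon\binom sr$ and $\varepsilon\le1/3$. There is a candidate $C$ with
\[
|C\setminus R|\le\frac{3\varepsilon s}r\qquad\text{and}\qquad\binom sr-\binom{|C|}r\le\frac{500k}r\,e(R).
\]
\end{lemma}
\begin{proof}
At least two thirds of the $r$-subsets of $R$ are cliques, and hence the same holds for its $(r-1)$-subsets. Sum $|R\setminus N[Y]|+|N[Y]\setminus R|$ over the $(r-1)$-cliques $Y\subseteq R$. An $r$-set that is not a clique contains at most two $(r-1)$-cliques, so the sum is at most $2e(R)$. For some $Y$, the set $U=N[Y]$ therefore satisfies
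\[
|R\setminus U|+|U\setminus R|\le3e(R)\Big/\binom s{r-1}=\frac{3\varepsilon(s-r+1)}r.
\]
It follows that $\binom sr-\binom{|U|}r\le|R\setminus U|\,g(s)\le3e(R)$. With $y=|U\setminus R|$, it also follows that
\[
\binom{s+y}r\Big/\binom sr\le\exp\Big(\frac{ry}{s-r+1}\Big)\le\exp(3\varepsilon)\le1+6\varepsilon .
\]
Hence $\nc(U)\le\nc(R)+\binom{s+y}r-\binom sr\le7e(R)$. Take $C=\clean(U)$ and apply Lemma~\ref{lem:clean}, noting that $3+7\cdot66\le500$.
\end{proof}

We next need a classical consequence of the Moon--Moser inequalities~\cite{MM,LS}. If a graph has $w$ vertices, its complement has average degree $d$, and $w>(j-1)(1+d)$, then the number of its $j$-cliques is at least
\begin{equation}\label{eq:MM}
\frac1{j!}\prod_{i=0}^{j-1}\big(w-i(1+d)\big).
\end{equation}

\begin{lemma}\label{lem:safe}
If $B$ is a candidate, $H\subseteq B$ and $|H|\ge|B|/2$, then $r\,u(B)\le80\sum_{v\in H}p(v)$.
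\end{lemma}
\begin{proof}
Let $B$ be obtained by trimming $Q$. Write $q=|Q|$, $t=|B|$ and $\beta=\beta(B)$, so that $r\,u(B)=g(t)\min\{t,r\beta\}$. We may assume that $t\ge r$. For every $v\in B$, at least $\beta$ vertices of $B$ lie outside the part of $v$.

\medskip\noindent\textbf{Case 1:} \emph{$Q$ is a clique.} For each $v\in H$,
\[
p(v)\ge g(t)\big(1-(1-\beta/t)^{r-1}\big)\ge g(t)\big(1-\exp(-r\beta/(2t))\big)\ge\frac{g(t)}3\min\{1,r\beta/t\}.
\]
Summing over $H$ proves the claim with $6$ in place of $80$.

\medskip\noindent\textbf{Case 2:} \emph{$Q$ is not a clique.} Let $\Delta$ be the maximum degree of the complement of $G[Q]$. Then $1\le\Delta\le q/(32k)$, so $q\ge32k$. Since $m(Q)\le q\Delta/2$, we have $t\ge15q/16$. Put
\[
h=\Big\lfloor\frac q{4r}\Big\rfloor,\qquad T=\binom{t-2}{r-2},
\]
and note that $h\ge q/(5r)$ and $h\ge2\Delta$. For $v\in B$, let $\nu(v)$ be the minimum of $h$ and the number of neighbors of $v$ in $B$ outside the part of $v$. We first show that
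\begin{equation}\label{eq:pv}
p(v)\ge\nu(v)\,T/2.
\end{equation}
This is immediate for $r=2$, so let $r\ge3$. Fix a set $J$ of $\nu(v)$ such neighbors. For $v'\in J$, let $W$ be the set of common neighbors of $v$ and $v'$ in $Q\setminus J$. Its size satisfies $w\ge q-1-h-2\Delta\ge q/2$. The complement of $G[W]$ thus has average degree $d\le4m(Q)/q$, and the trimming rule gives $kd\le q-t+1$. For $0\le i\le r-3$,
\[
w-i(1+d)\ge(t-2-i)-(h+2\Delta)\ge\Big(1-\frac1{2r}\Big)(t-2-i),
\]
because $t-2-i\ge29q/32$ and $h+2\Delta\le5q/(16r)$. By~\eqref{eq:MM}, the set $W$ contains at least $T/2$ cliques of size $r-2$. Adding $v$ and $v'$ to one of them gives a broken $r$-clique that meets $J$ only in $v'$. Summing over $v'\in J$ proves~\eqref{eq:pv}.

Next we show that
\begin{equation}\label{eq:nu}
\sum_{v\in H}\nu(v)\ge\frac t4\min\{\beta,h\}.
\end{equation}
If $\beta\ge2\Delta$, every $v\in H$ has $\nu(v)\ge\min\{\beta/2,h\}$, which suffices. If $\beta<2\Delta$, let $Z=B\setminus R$ for a part $R$ with $|B\setminus R|=\beta$. At least $\beta(t/2-\beta-\Delta)\ge\beta t/4$ edges join $Z$ to $H\setminus Z$. Since $\beta\le h$, a vertex $v\in H\setminus Z$ lies on at most $\nu(v)$ of them. This proves~\eqref{eq:nu}.

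Finally, $tT\ge(r-1)g(t)\ge rg(t)/2$ and $rh\ge t/5$. Combining~\eqref{eq:pv} and~\eqref{eq:nu} gives
\[
\sum_{v\in H}p(v)\ge\frac{tT}8\min\{\beta,h\}\ge\frac{g(t)}{80}\min\{r\beta,t\}.\qedhere
\]
\end{proof}

\subsection{Proof of the Guarantees for the Retained Sets}

Say that a nonempty set $B$ is \emph{attached} to a part $R$ if $|B\setminus R|\le|B|/4$. A set is attached to at most one part, and in that case $\beta(B)=|B\setminus R|$. If it is attached to no part, then $\beta(B)>|B|/4$.

The \emph{leader} of $R$ is the first retained set attached to $R$, if there is one. It is a largest such set, and distinct parts have distinct leaders. Let $a(R)$ be its size, with $a(R)=0$ if $R$ has no leader. Define
\[
d(R)=\max\Big\{0,\binom{|R|}r-\binom{a(R)}r\Big\},\qquad D=\sum_Rd(R),\qquad X=\sum_{B\text{ retained}}u(B).
\]

\begin{lemma}\label{lem:select}
We have $X\le80\cost_r(\R)$ and $\displaystyle D\le\frac{2000k}r\cost_r(\R)+16X$.
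\end{lemma}
\begin{proof}
For the first bound, apply Lemma~\ref{lem:safe} with $H=B^*$ to each retained $B$. These sets $H$ are disjoint.

For the second bound, consider a vertex $v$ in some retained set, and let $B(v)$ be the first retained set that contains it. Call $v$ \emph{stray} if $B(v)$ is not attached to the part of $v$. Put $\ell(R)=\frac{500k}re(R)$. We claim that
\begin{equation}\label{eq:dR}
d(R)\le2\ell(R)+\frac4r\sum_{v\in R\text{ stray}}g(|B(v)|).
\end{equation}
Let $s=|R|$. The claim is clear if $\binom sr\le2\ell(R)$. Otherwise Lemma~\ref{lem:near} applies with $\varepsilon<1/1000$. Its candidate $C$ has $\binom{|C|}r>\frac12\binom sr$. Thus $|C|\ge s/2$, and $C$ is attached to $R$. If $a(R)\ge|C|$, then $d(R)\le\ell(R)$.

Suppose that $a(R)<|C|$. Then $C$ was not retained, so more than half of its vertices lie in sets retained earlier. Those sets have size at least $|C|$, so none is attached to $R$. At least $|C|/4$ of the vertices in question belong to $R$. They are stray and have $|B(v)|\ge|C|$. Since $d(R)\le\binom sr\le\ell(R)+|C|\,g(|C|)/r$, the claim follows.

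For a given retained set $B$, at most $4\beta(B)$ stray vertices have $B(v)=B$. Indeed, there are at most $\beta(B)$ if $B$ is attached to a part, and at most $|B|<4\beta(B)$ otherwise. Now sum~\eqref{eq:dR} over all parts, using~\eqref{eq:beta} and~\eqref{eq:e}.
\end{proof}

\subsection{Proof of the Guarantees for the Contests}

The rate $\pi$ was chosen for $k$-sets. The next lemma bounds its distortion for $r$-sets, and it is the source of the second term of $\psi_k(r)$.

\begin{lemma}\label{lem:rate}
For integers $1\le a\le b$, we have $\pi(a,b)\,g(b)\le g(a)\le(\sigma+\pi(a,b))\,g(b)$.
\end{lemma}
\begin{proof}
The case $a=b$ is clear. If $a<b$ and $a<r$, then $\pi(a,b)=g(a)=0$. So let $r\le a<b$. Then $g(a)/g(b)=f(r-1)$, where
\[
f(x)=\prod_{y=a}^{b-1}\Big(1-\frac xy\Big).
\]
If $a<k$, then $\pi(a,b)=0$ and $f(r-1)\le1-(r-1)/a\le\sigma$. If $a\ge k$, all factors are positive, decreasing and linear on $[0,k-1]$, so $f$ is decreasing and convex there. Since $f(0)=1$, $f(k-1)=\pi(a,b)$ and $r-1=(1-\sigma)(k-1)$, we obtain $\pi(a,b)\le f(r-1)\le\sigma+(1-\sigma)\pi(a,b)$.
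\end{proof}

Write $F(\C)$ and $F(\R)$ for the numbers of $r$-sets kept by the two partitions.

\begin{lemma}\label{lem:contest}
We have $\displaystyle\sum_R\binom{a(R)}r-F(\C)\le6\Lambda X+6D$.
\end{lemma}
\begin{proof}
If a set enters a contest at level $a$ and its claim falls by $\alpha$, we say that it suffers \emph{damage} $\alpha g(a)$. This is the integral of $g(\lceil z\rceil)$ over the interval traversed by its mass. A retained set $B$ with final mass $\mu$ therefore suffers total damage $\int_\mu^{|B|}g(\lceil z\rceil)\,dz$. Its output cluster has at least $\lceil\mu\rceil$ vertices, so the number of $r$-subsets that $B$ loses is at most its total damage. It thus suffices to bound the total damage of the leaders.

Every claim starts at $1$. Hence, for any $Z\subseteq B$, the damage suffered by $B$ at the vertices of $Z$ is at most
\begin{equation}\label{eq:damage}
\min\Big\{\binom{|B|}r,\ |Z|\,g(|B|)\Big\}.
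\end{equation}
In particular, the damage suffered by leaders at vertices outside their own parts is at most $X$ in total.

We charge the remaining damage to the opponents. Consider a contest at $v$ between the leader $A$ of the part of $v$ and another retained set $B$. Let their levels be $a$ and $b$, and let their claims fall by $\alpha$ and $\alpha'$, respectively. Then
\begin{equation}\label{eq:exchange}
\alpha g(a)\le\alpha'g(b)+\sigma\alpha\,g(|B|).
\end{equation}
For $a\le b$ this is the upper bound of Lemma~\ref{lem:rate}, since $\alpha'=\pi(a,b)\alpha$ and $b\le|B|$. For $a>b$ it follows from the lower bound, since $\alpha=\pi(b,a)\alpha'$.

Fix $B$, and let $Z_B$ be the set of vertices at which $B$ is the opponent in such a contest. Let $M(B)$ be the value of~\eqref{eq:damage} for $Z=Z_B$. The vertex $v$ determines the leader $A$, so the amounts $\alpha$ at $v$ add up to at most $1$. By~\eqref{eq:damage} and~\eqref{eq:exchange}, the total charge to $B$ is at most
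\[
M(B)+\sigma|Z_B|\,g(|B|)\le(1+\sigma r)M(B)=\Lambda M(B).
\]
It remains to bound $\sum_BM(B)$.

\medskip\noindent\textbf{Case 1:} \emph{$B$ is the leader of a part $R$.} Then $Z_B\subseteq B\setminus R$, so $M(B)\le u(B)$.

\medskip\noindent\textbf{Case 2:} \emph{$B$ is attached to no part.} Then $\beta(B)g(|B|)\ge\frac r4\binom{|B|}r$, so $M(B)\le\binom{|B|}r\le2u(B)$.

\medskip\noindent\textbf{Case 3:} \emph{$B$ is attached to a part $R$ whose leader is $A\ne B$.} We treat all such sets for one part $R$ together. Each was retained after $A$, so $|B|\le|A|$ and $B^*\cap A=\emptyset$. The sets $B^*\cap R$ are disjoint and have size at least $|B|/4$. Therefore
\[
\sum_B|B|\le4|R\setminus A|=4\big(|R|-|A|+\beta(A)\big).
\]
Since $g$ is nondecreasing, $(|R|-|A|)\,g(|A|)\le d(R)$. Together with~\eqref{eq:beta}, this gives
\[
\sum_BM(B)\le\frac{g(|A|)}r\sum_B|B|\le\frac{4d(R)}r+4u(A).
\]

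The three cases yield $\sum_BM(B)\le5X+4D/r$, where the sum now runs over all retained sets. As $1\le\Lambda\le3r/2$, the leaders suffer total damage at most
\[
X+\Lambda(5X+4D/r)\le6\Lambda X+6D.\qedhere
\]
\end{proof}

\subsection{Proof of the Approximation Guarantee in Theorem~\ref{thm:alg}}

Let $X'$ be the number of $r$-sets kept by $\C$ and broken by $\R$. Each lies in a retained set, so $X'\le X$. The number of $r$-sets kept by exactly one of the two partitions is $2X'+F(\R)-F(\C)$. All other $r$-sets cost the same in both, and hence
\[
\cost_r(\C)\le\cost_r(\R)+2X+F(\R)-F(\C).
\]
By the definition of $D$ and Lemma~\ref{lem:contest}, we have $F(\R)-F(\C)\le7D+6\Lambda X$. Lemma~\ref{lem:select} now gives
\begin{align*}
\cost_r(\C)&\le\Big(1+\frac{14000k}r+80(114+6\Lambda)\Big)\cost_r(\R)\\
&=\Big(9601+\frac{14000k}r+480\,\frac{r(k-r)}{k-1}\Big)\cost_r(\R)\ \le\ 24000\,\psi_k(r)\cost_r(\R).
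\end{align*}
The partition $\C$ depends on neither $r$ nor $\R$. Choosing $\R$ to be optimal for each $r$ in turn completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{BBC} N.~Bansal, A.~Blum and S.~Chawla, ``Correlation clustering,'' \emph{Machine Learning}, vol.~56, pp.~89--113, 2004.
\bibitem{LDPM} P.~Li, H.~Dau, G.~Puleo and O.~Milenkovic, ``Motif clustering and overlapping clustering for social network analysis,'' in \emph{Proc. INFOCOM}, 2017. arXiv:1612.00895.
\bibitem{GS} D.~Garc\'ia-Soriano and A.~Schohn, ``Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering,'' arXiv:2607.27829, 2026.
\bibitem{GVW} D.~F.~Gleich, N.~Veldt and A.~Wirth, ``Correlation clustering generalized,'' in \emph{Proc. ISAAC}, 2018. arXiv:1809.09493.
\bibitem{LPM} P.~Li, G.~J.~Puleo and O.~Milenkovic, ``Motif and hypergraph correlation clustering,'' \emph{IEEE Trans. Inform. Theory}, vol.~66, 2020. arXiv:1811.02089.
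\bibitem{Fuk} T.~Fukunaga, ``LP-based pivoting algorithm for higher-order correlation clustering,'' \emph{J. Comb. Optim.}, vol.~37, 2019.
\bibitem{DMN} S.~Davies, B.~Moseley and H.~Newman, ``Simultaneously approximating all $\ell_p$-norms in correlation clustering,'' in \emph{Proc. ICALP}, 2024.
\bibitem{CLY} N.~Cao, S.~Li and J.~Ye, ``Simultaneously approximating all norms for massively parallel correlation clustering,'' in \emph{Proc. ICALP}, 2025.
\bibitem{DJLLP} A.~Dessmark, J.~Jansson, A.~Lingas, E.-M.~Lundell and M.~Persson, ``On the approximability of maximum and minimum edge clique partition problems,'' \emph{Int. J. Found. Comput. Sci.}, vol.~18, 2007.
\bibitem{BE} R.~Bar-Yehuda and S.~Even, ``A local-ratio theorem for approximating the weighted vertex cover problem,'' \emph{Ann. Discrete Math.}, vol.~25, 1985.
\bibitem{MM} J.~W.~Moon and L.~Moser, ``On a problem of Tur\'an,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~7, pp.~283--286, 1962.
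\bibitem{LS} L.~Lov\'asz and M.~Simonovits, ``On the number of complete subgraphs of a graph II,'' in \emph{Studies in Pure Mathematics}, Birkh\"auser, 1983, pp.~459--495.
\end{thebibliography}
\end{document}
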